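\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\normf}[1]{\|#1\|_F}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{An elementary proof of the error bound for the\\ Higher Order Interpolatory Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Saibaba's error bound for the Higher Order Interpolatory Decomposition (HOID). In this decomposition, $r_n$ of the $N_n$ columns of the mode-$n$ unfolding of a tensor are selected by strong rank-revealing QR, which stops when no exchange of one column increases their volume by more than a factor $f\ge1$. The bound says that the squared Frobenius error is at most the sum of the squared discarded singular values of the unfoldings, with weight $1+f^2r_n(N_n-r_n)$ in mode $n$. The existing proof depends on the singular value estimates of Gu and Eisenstat. We obtain the same bound directly from the stopping test, using the base-times-height formula, one linear dependence among $r_n+1$ vectors, and the Cauchy--Schwarz inequality. No block factorization or singular value inequality is needed. The bounds for the converted and sequentially truncated variants of HOID follow in a few more lines.
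\end{abstract}

\section{Introduction and motivation}

A tensor $\ten{X}\in\C^{I_1\times\dots\times I_d}$ is often compressed in the Tucker format, as a small core multiplied by one factor matrix in each mode; see~\cite{kolda} for a survey. If the factors consist of columns of the unfoldings $\mat{X}_{(n)}$, they inherit properties of the data such as sparsity and sign. Drineas and Mahoney~\cite{drineas} obtained such factors by random sampling. Saibaba~\cite{saibaba} selected them by the strong rank-revealing QR factorization (RRQR) of Gu and Eisenstat~\cite{gu} with a parameter $f\ge1$, and named the result the Higher Order Interpolatory Decomposition (HOID). His main theorem~\cite[Theorem~3.1]{saibaba} states that, with $r_n$ columns in mode $n$, the error $\ten{E}$ satisfies
\begin{equation}\label{eq:main}
\normf{\ten{E}}^2\le\sum_{n=1}^d q_n\sum_{k>r_n}\sigma_k^2(\mat{X}_{(n)}),
\qquad q_n\equiv1+f^2r_n(N_n-r_n),\quad N_n\equiv\prod_{k\ne n}I_k .
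\end{equation}
The proof in~\cite{saibaba} quotes two results. One is an easy inequality for orthogonal projectors~\cite{vvm}. The other, which contains the difficulty, is the bound of Gu and Eisenstat on the singular values of the residual. This paper proves~\eqref{eq:main} from first principles.

\medskip
\textbf{Related Work:} The simplest complete proof of~\eqref{eq:main} that we know in the literature combines~\cite{saibaba} and~\cite{vvm} with~\cite[Lemma~3.1 and Theorem~3.2]{gu}. Gu and Eisenstat work with the blocks $\mat{R}_{11},\mat{R}_{12},\mat{R}_{22}$ of a pivoted triangular factor $\mat{R}$, and their argument has four steps.
\begin{enumerate}
\item Express the effect of a column exchange on $|\det\mat{R}_{11}|$ through the entries of $\mat{R}_{11}^{-1}\mat{R}_{12}$, the row norms of $\mat{R}_{11}^{-1}$ and the column norms of $\mat{R}_{22}$.
\item Factor $\operatorname{diag}(\alpha\mat{R}_{11},\mat{R}_{22})=\mat{R}\mat{W}$, where the scaling $\alpha=\sigma_{\max}(\mat{R}_{22})/\sigma_{\min}(\mat{R}_{11})$ separates the singular values of the two blocks.
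\item Estimate $\|\mat{W}\|_2$ using the formula of step 1.
\item Apply the inequality for the singular values of a product.
\end{enumerate}
Recent papers that state this bound still refer to~\cite{gu} for it~\cite{epperly,grigori,haddock}. The use of locally maximal volume goes back to Hong and Pan~\cite{hong}. Damle, Glas, Townsend and Yu~\cite{damle} make it the basis of a common theory for QR and Gaussian elimination, with larger constants. Other selection rules achieve the smaller factor $r_n+1$~\cite{cortinovis,osinsky}. Those results concern different columns and do not imply~\eqref{eq:main}; see Section~\ref{sec:example}.

Each ingredient of our argument has precedents. The closest is in Chierichetti et al.~\cite[Lemma~2 and Theorem~3]{chierichetti}, who transfer a linear relation with bounded coefficients from a low-rank approximant to the data, and then use the triangle inequality. A similar device appears for Kolmogorov widths in~\cite{binev}. In both, the volume is maximized in the \emph{approximant}, so Cramer's rule bounds the coefficients. Adjoining one index at a time to a set of maximal volume is standard in cross approximation~\cite{goreinov}. Volumes are compared through distances to subspaces in~\cite{grigori,indyk}, and pivoting on the largest entry of an approximate null vector is the idea of Chan's RRQR~\cite{chan}.

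\medskip
\textbf{Contributions:} We replace the four steps above by an estimate for a single column. Suppose that $r$ columns of a matrix $\mat{A}$, indexed by $S$, pass the stopping test of strong RRQR. Let $\vec{z}_1,\vec{z}_2,\dots$ be the columns of $\mat{A}-\mat{B}$, where $\mat{B}$ is any matrix of rank at most $r$. Lemma~\ref{lem:column} shows that each unselected column $\vec{a}_j$ lies within
\[
\|\vec{z}_j\|+f\sum_{i\in S}\|\vec{z}_i\|
\]
of the span of the selected ones. Here the volume is maximized in the \emph{data}, so Cramer's rule gives no control over relations in $\mat{B}$. Our observation is that none is needed: any relation will do, if one pivots on its largest weighted coefficient. We have not seen this derivation elsewhere. Squaring and summing gives exactly the factor $q_n$.

The theorem itself is Saibaba's, and we prove it in the same generality: complex tensors of any order, any ranks, and any $f\ge1$. As in~\cite{saibaba}, it concerns strong RRQR on the unfoldings in exact arithmetic. It does not cover plain pivoted QR or the randomized variant.

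Section~\ref{sec:prelim} fixes notation and proves two standard facts. Section~\ref{sec:bounds} completes the proof of~\eqref{eq:main}, and nothing after it is needed for that purpose. The rest of Section~\ref{sec:hoid} treats the variants of HOID. Section~\ref{sec:example} shows that the stopping test allows no smaller constant. Appendix~\ref{app} recovers the Gu--Eisenstat residual bound by the same method.

\section{Mathematical preliminaries}\label{sec:prelim}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector and ${}^\dagger$ is the Moore--Penrose inverse. Singular values are listed in decreasing order and padded with zeros.

\subsection{Background on tensors}

The unfolding $\mat{X}_{(n)}\in\C^{I_n\times N_n}$ has the mode-$n$ fibers of $\ten{X}$ as its columns, and it has the same Frobenius norm as $\ten{X}$. The product $\ten{X}\times_n\mat{M}$ is the tensor whose mode-$n$ unfolding is $\mat{M}\mat{X}_{(n)}$. Products in different modes commute. The following inequality is known~\cite[Theorem~5.1]{vvm}; we include its proof.

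\begin{lemma}\label{lem:proj}
For orthogonal projectors $\mat{P}_n\in\C^{I_n\times I_n}$, $n=1,\dots,d$,
\[
\normf{\ten{X}-\ten{X}\times_1\mat{P}_1\cdots\times_d\mat{P}_d}^2
\le\sum_{n=1}^d\normf{(\mat{I}-\mat{P}_n)\mat{X}_{(n)}}^2 .
\]
\end{lemma}

\begin{proof}
Put $\ten{Y}_0=\ten{X}$ and $\ten{Y}_n=\ten{Y}_{n-1}\times_n\mat{P}_n$. The two terms on the right of
\[
\ten{X}-\ten{Y}_n=\ten{X}\times_n(\mat{I}-\mat{P}_n)+(\ten{X}-\ten{Y}_{n-1})\times_n\mat{P}_n
\]
are orthogonal. Hence $\normf{\ten{X}-\ten{Y}_n}^2\le\normf{(\mat{I}-\mat{P}_n)\mat{X}_{(n)}}^2+\normf{\ten{X}-\ten{Y}_{n-1}}^2$. Sum over $n$.
\end{proof}

\subsection{Interpolatory decomposition}

Let $\mat{A}\in\C^{m\times N}$ have columns $\vec{a}_1,\dots,\vec{a}_N$. For an index set $J$, let $\mat{A}_J$ be the corresponding column submatrix and put $\vol(J)\equiv\det(\mat{A}_J^*\mat{A}_J)^{1/2}$. Volume is base times height:
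\begin{equation}\label{eq:base}
\vol(J)=\vol(J\setminus\{i\})\cdot\dist\bigl(\vec{a}_i,\range\mat{A}_{J\setminus\{i\}}\bigr),\qquad i\in J .
\end{equation}
Indeed, subtracting from $\vec{a}_i$ its projection onto the span of the other columns preserves the Gram determinant and makes the Gram matrix block diagonal.

An interpolatory decomposition approximates $\mat{A}$ in the range of $\mat{C}=\mat{A}_S$, where $|S|=r$. Strong RRQR with parameter $f\ge1$~\cite[Algorithms~3 and~4]{gu} finds $S$ by exchanges. It replaces a selected column by an unselected one as long as this increases $|\det\mat{R}_{11}|=\vol(S)$ by more than a factor $f$. Its stopping test is therefore
\begin{equation}\label{eq:stop}
\vol(S)>0,\qquad
\vol\bigl((S\setminus\{i\})\cup\{j\}\bigr)\le f\vol(S)\quad\text{for all } i\in S,\ j\notin S .
\end{equation}
The process terminates because no set is visited twice. We use nothing about the algorithm except~\eqref{eq:stop}.\footnote{The cheaper test in~\cite[Algorithm~5]{gu} guarantees~\eqref{eq:stop} with $\sqrt2f$ in place of $f$. For that implementation, the same substitution is needed in the Gu--Eisenstat bound and in ours; see also~\cite[Section~2.2]{grigori}.}

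This description presumes $r\le\rank\mat{A}$, as does~\cite{saibaba}, where $\mat{R}_{11}$ is invertible. If $r>\rank\mat{A}$, the factorization ends early with zero residual, and we take $\mat{C}$ to be any $r$ columns that span the range of $\mat{A}$.

\section{Higher Order Interpolatory Decomposition}\label{sec:hoid}

\subsection{Algorithm and error bounds}\label{sec:bounds}

Algorithm~\ref{alg:hoid} is the method to be analyzed. Its error is
\[
\ten{E}\equiv\ten{X}-\ten{G}\times_1\mat{C}_1\cdots\times_d\mat{C}_d .
\]

\begin{algorithm}[ht]
\caption{HOID~\cite{saibaba}}\label{alg:hoid}
\begin{algorithmic}[1]
\REQUIRE $\ten{X}\in\C^{I_1\times\dots\times I_d}$, ranks $1\le r_n\le N_n$, and $f\ge1$.
\FOR{$n=1,\dots,d$}
\STATE Let $\mat{C}_n$ hold the $r_n$ columns of $\mat{X}_{(n)}$ selected by strong RRQR with parameter $f$.
\ENDFOR
\STATE Set $\ten{G}=\ten{X}\times_1\mat{C}_1^\dagger\cdots\times_d\mat{C}_d^\dagger$.
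\RETURN $\ten{G}$ and $\mat{C}_1,\dots,\mat{C}_d$.
\end{algorithmic}
\end{algorithm}

We first bound the error in one column of one matrix.

\begin{lemma}\label{lem:column}
Let $\mat{A}\in\C^{m\times N}$, and let $S$ be a set of $r$ indices satisfying~\eqref{eq:stop}. Write $\mat{A}=\mat{B}+\mat{Z}$ with $\rank\mat{B}\le r$, and denote the columns of $\mat{B}$ and $\mat{Z}$ by $\vec{b}_i$ and $\vec{z}_i$. Then
\begin{equation}\label{eq:column}
\dist(\vec{a}_j,\range\mat{A}_S)\le\|\vec{z}_j\|+f\sum_{i\in S}\|\vec{z}_i\|\qquad\text{for all } j\notin S .
\end{equation}
\end{lemma}

\begin{proof}
Let $J=S\cup\{j\}$, and for $i\in J$ define the height $h_i=\dist(\vec{a}_i,\range\mat{A}_{J\setminus\{i\}})$. We must bound $h_j$. For $i\in S$, equations~\eqref{eq:base} and~\eqref{eq:stop} give
\begin{equation}\label{eq:heights}
h_j\vol(S)=\vol(J)=h_i\vol(J\setminus\{i\})\le fh_i\vol(S),\qquad\text{so}\qquad h_j\le fh_i .
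\end{equation}
Since $|J|>\rank\mat{B}$, there is a nontrivial relation $\sum_{i\in J}x_i\vec{b}_i=\vec{0}$. Scale it so that $|x_j|\le1$ and $|x_i|\le f$ for $i\in S$, with equality at some index $p\in J$. Then
\begin{equation}\label{eq:chain}
h_j\le|x_p|\,h_p\le\Bigl\|\sum_{i\in J}x_i\vec{a}_i\Bigr\|
=\Bigl\|\sum_{i\in J}x_i\vec{z}_i\Bigr\|
\le\|\vec{z}_j\|+f\sum_{i\in S}\|\vec{z}_i\| .
\end{equation}
The first inequality is trivial if $p=j$, and is~\eqref{eq:heights} if $p\in S$. The second holds because the sum is $x_p\vec{a}_p$ plus a vector in $\range\mat{A}_{J\setminus\{p\}}$.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.1]{saibaba}}]\label{thm:main}
With $q_n=1+f^2r_n(N_n-r_n)$, the output of Algorithm~\ref{alg:hoid} satisfies
\[
\normf{\ten{E}}^2\le\sum_{n=1}^d q_n\sum_{k>r_n}\sigma_k^2(\mat{X}_{(n)}).
\]
\end{theorem}

\begin{proof}
We sum first over the columns and then over the modes.

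\emph{1. Summing over the columns.} Fix $n$. Write $\mat{A}=\mat{X}_{(n)}$, $\mat{C}_n=\mat{A}_S$, $r=r_n$ and $t=N_n-r_n$. Let $\mat{B}$ be the SVD of $\mat{A}$ truncated to $r$ terms, and put $\mat{Z}=\mat{A}-\mat{B}$. Thus $\normf{\mat{Z}}^2=\sum_{k>r}\sigma_k^2(\mat{A})$. We claim that
\begin{equation}\label{eq:mode}
\normf{(\mat{I}-\mat{C}_n\mat{C}_n^\dagger)\mat{A}}^2
=\sum_{j\notin S}\dist(\vec{a}_j,\range\mat{A}_S)^2\le q_n\normf{\mat{Z}}^2 .
\end{equation}
If $\mat{C}_n$ spans the range of $\mat{A}$, the left side is zero. Otherwise $t\ge1$ and~\eqref{eq:column} holds. Its right side is the inner product of the vectors $(1,f\sqrt t,\dots,f\sqrt t)$ and $\bigl(\|\vec{z}_j\|,(\|\vec{z}_i\|/\sqrt t)_{i\in S}\bigr)$ in $\mathbb{R}^{r+1}$. By the Cauchy--Schwarz inequality,
\[
\dist(\vec{a}_j,\range\mat{A}_S)^2\le(1+f^2rt)\Bigl(\|\vec{z}_j\|^2+\frac1t\sum_{i\in S}\|\vec{z}_i\|^2\Bigr).
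\]
Adding these inequalities over the $t$ indices $j\notin S$ gives~\eqref{eq:mode}.

\emph{2. Summing over the modes.} The matrices $\mat{P}_n=\mat{C}_n\mat{C}_n^\dagger$ are orthogonal projectors, and the definition of $\ten{G}$ gives $\ten{E}=\ten{X}-\ten{X}\times_1\mat{P}_1\cdots\times_d\mat{P}_d$. Apply Lemma~\ref{lem:proj} and bound each term by~\eqref{eq:mode}.
\end{proof}

\begin{remark}
The coefficients in~\eqref{eq:chain} satisfy $\sum_i|x_i|^2\le1+f^2r$, so that chain also gives $h_j^2\le(1+f^2r)\|\mat{Z}\|_2^2$. Hence Algorithm~\ref{alg:hoid} also satisfies
\[
\normf{\ten{E}}^2\le\sum_{n=1}^d(N_n-r_n)(1+f^2r_n)\,\sigma_{r_n+1}^2(\mat{X}_{(n)})
\le2\sum_{n=1}^dq_n\,\sigma_{r_n+1}^2(\mat{X}_{(n)}).
\]
The estimate for slowly decaying singular values in~\cite[Remark~1]{saibaba} has $\min\{I_n,N_n\}-r_n$ in place of the factor $2$.
\end{remark}

\subsection{Converting an existing low-rank decomposition}

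The second algorithm of~\cite{saibaba} starts from given low-rank approximations of the unfoldings, and runs strong RRQR on their right singular vectors. The volume is now maximized in the approximant, so~\eqref{eq:column} follows from Cramer's rule as in~\cite{chierichetti}.

\begin{theorem}[\cite{saibaba}]\label{thm:convert}
For each $n$, let $\normf{\mat{X}_{(n)}-\mat{M}_n\mat{V}_n^*}\le\varepsilon_n$, where $\mat{M}_n\in\C^{I_n\times r_n}$ and $\mat{V}_n\in\C^{N_n\times r_n}$ has orthonormal columns. Let $\mat{C}_n$ hold the columns of $\mat{X}_{(n)}$ at the $r_n$ indices that strong RRQR with parameter $f$ selects in $\mat{V}_n^*$. Define $\ten{G}$ as in Algorithm~\ref{alg:hoid}. Then $\normf{\ten{E}}^2\le\sum_{n=1}^dq_n\varepsilon_n^2$.
\end{theorem}

\begin{proof}
Fix $n$, let $S$ be the selected set, and put $\mat{A}=\mat{X}_{(n)}$, $\mat{B}=\mat{M}_n\mat{V}_n^*$ and $\mat{Z}=\mat{A}-\mat{B}$. The volume of $r_n$ columns of $\mat{V}_n^*$ is the modulus of their determinant. By Cramer's rule and~\eqref{eq:stop}, column $j\notin S$ of $\mat{V}_n^*$ is a combination of the selected columns with coefficients $|x_i|\le f$. Multiplying by $\mat{M}_n$ gives $\vec{b}_j=\sum_{i\in S}x_i\vec{b}_i$. Therefore
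\[
\vec{a}_j-\sum_{i\in S}x_i\vec{a}_i=\vec{z}_j-\sum_{i\in S}x_i\vec{z}_i ,
\]
which implies~\eqref{eq:column}. The two summations in the proof of Theorem~\ref{thm:main} now apply, with $\normf{\mat{Z}}\le\varepsilon_n$.
\end{proof}

\subsection{Sequentially truncated HOID}

The third algorithm of~\cite{saibaba} computes, one mode after another, matrices $\hat{\mat{U}}_n\in\C^{I_n\times r_n}$ with orthonormal columns. These define the tensors
\[
\ten{X}^{(0)}=\ten{X},\qquad\ten{X}^{(n)}=\ten{X}^{(n-1)}\times_n\hat{\mat{U}}_n\hat{\mat{U}}_n^* .
\]
It then selects $\mat{C}_n$ as in Theorem~\ref{thm:convert}, with $\mat{M}_n\mat{V}_n^*$ equal to the mode-$n$ unfolding of $\ten{X}^{(n)}$.

\begin{corollary}[\cite{saibaba}]
This selection satisfies
\[
\normf{\ten{E}}^2\le\sum_{n=1}^dq_n\sum_{k=1}^n\bigl(\normf{\ten{X}^{(k-1)}}^2-\normf{\ten{X}^{(k)}}^2\bigr).
\]
\end{corollary}

\begin{proof}
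A product of commuting orthogonal projectors is an orthogonal projector. Thus Theorem~\ref{thm:convert} applies with $\varepsilon_n^2=\normf{\ten{X}-\ten{X}^{(n)}}^2=\normf{\ten{X}}^2-\normf{\ten{X}^{(n)}}^2$, which equals the inner sum.
\end{proof}

\subsection{Matrix CUR decomposition}

A matrix $\mat{A}\in\C^{m\times N}$ has the unfoldings $\mat{A}$ and $\mat{A}^T$. Run Algorithm~\ref{alg:hoid} with $r_1=r_2=r$, and set $\mat{C}=\mat{C}_1$, $\mat{R}=\mat{C}_2^T$ and $\mat{U}=\mat{C}^\dagger\mat{A}\mat{R}^\dagger$. Theorem~\ref{thm:main} then becomes the CUR bound of~\cite{saibaba},
\[
\normf{\mat{A}-\mat{CUR}}^2\le\bigl(2+f^2r(m+N-2r)\bigr)\sum_{k>r}\sigma_k^2(\mat{A}).
\]

\section{An example}\label{sec:example}

The order of growth of $q_n$ is known to be unavoidable under local volume maximization~\cite{damle}. The following example checks that our argument loses nothing in the constant either.

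Fix $r,t\ge1$ and $0<\delta<f$, and put $s=(f^2-\delta^2)^{1/2}$. With $\vec{1}$ denoting a vector of ones, let
\[
\mat{A}=\begin{bmatrix}\mat{I}_r&s\,\vec{1}_r\vec{1}_t^T\\ \vec{0}&\delta\,\vec{1}_t^T\end{bmatrix}\in\mathbb{R}^{(r+1)\times(r+t)},
\qquad S=\{1,\dots,r\}.
\]
Here $\vol(S)=1$, and every exchange gives the volume $(s^2+\delta^2)^{1/2}=f$. So $S$ satisfies~\eqref{eq:stop}, and the exchange process stops at once if it is started there. The squared residual is $t\delta^2$.

Take $\vec{y}=(-c,\dots,-c,1)^T$ with $c=ts\delta/(1+s^2rt)$. Since $\|\vec{y}\|\ge1$, the only discarded singular value satisfies
\[
\sigma_{r+1}^2(\mat{A})\le\|\mat{A}^T\vec{y}\|^2=rc^2+t(\delta-rsc)^2=\frac{t\delta^2}{1+s^2rt}.
\]
The squared residual is therefore at least $(1+s^2rt)\,\sigma_{r+1}^2(\mat{A})$, and this factor tends to $1+f^2rt$ as $\delta\to0$. Hence no constant smaller than $q_n$ makes~\eqref{eq:mode} valid for all matrices and all sets satisfying~\eqref{eq:stop}.

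\section{Conclusions}

The error bound for HOID with strong RRQR reduces to a statement about $r+1$ vectors. The stopping test says that, among the selected columns and one more, the extra column has the smallest height up to the factor $f$. A linear dependence in any rank-$r$ approximant shows that some height is small. These two facts bound each column of the residual, and summing over columns and modes gives Saibaba's theorem with its original constant.

\begin{thebibliography}{99}

\bibitem{binev}
P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk.
Convergence rates for greedy algorithms in reduced basis methods.
\emph{SIAM J. Math. Anal.}, 43(3):1457--1472, 2011.

\bibitem{chan}
T.~F. Chan.
Rank revealing QR factorizations.
\emph{Linear Algebra Appl.}, 88/89:67--82, 1987.

\bibitem{chierichetti}
F.~Chierichetti, S.~Gollapudi, R.~Kumar, S.~Lattanzi, R.~Panigrahy, and D.~P. Woodruff.
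Algorithms for $\ell_p$ low-rank approximation.
arXiv:1705.06730, 2017.

\bibitem{cortinovis}
A.~Cortinovis and D.~Kressner.
Low-rank approximation in the Frobenius norm by column and row subset selection.
arXiv:1908.06059, 2019.

\bibitem{damle}
A.~Damle, S.~Glas, A.~Townsend, and A.~Yu.
How to reveal the rank of a matrix?
arXiv:2405.04330, 2024.

\bibitem{drineas}
P.~Drineas and M.~W. Mahoney.
A randomized algorithm for a tensor-based generalization of the singular value decomposition.
\emph{Linear Algebra Appl.}, 420:553--571, 2007.

\bibitem{epperly}
E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa.
Randomized algorithms in numerical linear algebra for scientific computing.
arXiv:2610.38157, 2026.

\bibitem{goreinov}
S.~A. Goreinov and E.~E. Tyrtyshnikov.
The maximal-volume concept in approximation by low-rank matrices.
\emph{Contemp. Math.}, 280:47--51, 2001.

\bibitem{grigori}
L.~Grigori and Z.~Xue.
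Randomized strong rank-revealing QR for column subset selection and low-rank matrix approximation.
arXiv:2503.18496, 2025.

\bibitem{gu}
M.~Gu and S.~C. Eisenstat.
Efficient algorithms for computing a strong rank-revealing QR factorization.
\emph{SIAM J. Sci. Comput.}, 17(4):848--869, 1996.

\bibitem{haddock}
J.~Haddock, R.~Murray, and M.~T. Scott.
Block column subset selection: understanding greedy volume pivoting.
arXiv:2612.15880, 2026.

\bibitem{hong}
Y.~P. Hong and C.-T. Pan.
Rank-revealing QR factorizations and the singular value decomposition.
\emph{Math. Comp.}, 58:213--232, 1992.

\bibitem{indyk}
P.~Indyk, S.~Mahabadi, S.~Oveis Gharan, and A.~Rezaei.
Composable core-sets for determinant maximization: a simple near-optimal algorithm.
arXiv:1907.03197, 2019.

\bibitem{kolda}
T.~G. Kolda and B.~W. Bader.
Tensor decompositions and applications.
\emph{SIAM Rev.}, 51(3):455--500, 2009.

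\bibitem{osinsky}
A.~Osinsky.
Close to optimal column approximations with a single SVD.
arXiv:2308.09068, 2023.

\bibitem{saibaba}
A.~K. Saibaba.
HOID: Higher Order Interpolatory Decomposition for tensors based on Tucker representation.
arXiv:1511.05208, 2015.

\bibitem{vvm}
N.~Vannieuwenhoven, R.~Vandebril, and K.~Meerbergen.
A new truncation strategy for the higher-order singular value decomposition.
\emph{SIAM J. Sci. Comput.}, 34(2):A1027--A1052, 2012.

\end{thebibliography}

\appendix
\section{Singular values of the residual}\label{app}

Theorem~\ref{thm:main} needs only the Frobenius norm of the residual, whereas Gu and Eisenstat bound each of its singular values. The comparison of heights gives that bound too, at the cost of one use of the Courant--Fischer theorem.

\begin{proposition}[{\cite[Theorem~3.2]{gu}}]
Let $\mat{A}\in\C^{m\times N}$, and let $S$ be a set of $r<N$ indices satisfying~\eqref{eq:stop}. Put $t=N-r$ and $\mat{E}=(\mat{I}-\mat{A}_S\mat{A}_S^\dagger)\mat{A}$. Then
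\[
\sigma_k(\mat{E})\le\sqrt{1+f^2rt}\;\sigma_{r+k}(\mat{A}),\qquad1\le k\le t .
\]
\end{proposition}

\begin{proof}
The columns of $\mat{E}$ indexed by $S$ vanish. So there is a $k$-dimensional space $Y$ of vectors supported outside $S$ on which $\|\mat{E}\vec{y}\|\ge\sigma_k(\mat{E})\|\vec{y}\|$. Consider $\vec{x}=\vec{u}+\beta\vec{y}$, where $\vec{u}$ is supported in $S$, $\beta\in\C$, and $\vec{y}\in Y$ is a unit vector. These vectors $\vec{x}$ form a space of dimension $r+k$.

Treat $\mat{A}\vec{y}$ as an extra column. Its height over $\range\mat{A}_S$ is $h=\|\mat{E}\vec{y}\|\ge\sigma_k(\mat{E})$. By~\eqref{eq:base}, volume is a seminorm in each column. Hence, by~\eqref{eq:stop}, exchanging a selected column for $\mat{A}\vec{y}$ multiplies $\vol(S)$ by at most $f\|\vec{y}\|_1\le f\sqrt t$. As in~\eqref{eq:heights}, the heights $h_i$ of the selected columns among these $r+1$ vectors satisfy $h\le f\sqrt t\,h_i$.

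Since $\mat{A}\vec{x}=\sum_{i\in S}u_i\vec{a}_i+\beta\mat{A}\vec{y}$, the definition of the heights gives
\[
|\beta|\,h\le\|\mat{A}\vec{x}\|,\qquad
|u_i|\,h\le f\sqrt t\,|u_i|\,h_i\le f\sqrt t\,\|\mat{A}\vec{x}\|\quad(i\in S).
\]
Squaring and adding yields $\sigma_k^2(\mat{E})\|\vec{x}\|^2\le(1+f^2rt)\|\mat{A}\vec{x}\|^2$. By the Courant--Fischer theorem, every space of dimension $r+k$ contains a unit vector $\vec{x}$ with $\|\mat{A}\vec{x}\|\le\sigma_{r+k}(\mat{A})$, and the bound follows.
\end{proof}

\end{document}
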